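# ONE POLICY FOR ALL SEPARABLE REGULARIZERS: MINIMAX IMITATION VIA MIRROR DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized inverse reinforcement learning asks the user to choose a convex regularizer, and its guarantees hold only for that choice. We show that the choice can be avoided. From $T$ trajectories of an arbitrary demonstrator in a known Markov decision process, a mirror descent algorithm computes one stationary policy whose expected normalized return is at least the demonstrator's minus $\tilde{\mathcal O}(d/T+T^{-2/3})$. This holds for every bounded reward in a $d$-dimensional space and every separable convex regularizer whose curvature is at most that of the Shannon entropy. The bound is free of the discount factor and the number of states, and is polylogarithmic in the number of actions. It needs no optimality, coverage or identifiability assumption. The algorithm runs in polynomial time given a regularized RL solver. We prove that the rate is minimax optimal up to logarithms, and that it fails without separability or without the curvature bound.

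## 1 INTRODUCTION

Inverse reinforcement learning (IRL) seeks a policy that performs as well as a demonstrator under an unknown reward (Abbeel & Ng, 2004). Many policies share the demonstrator's feature expectations, and regularized IRL selects among them with the Shannon entropy (Ziebart et al., 2010), the Tsallis entropy (Lee et al., 2018), or a general convex function (Jeon et al., 2020). The regularizer defines both the model of the expert and the Bregman divergence in which imitation is measured.

Han et al. (2022) introduced mirror descent (MD) into this framework to cope with scarce and imperfect demonstrations. Their algorithm, MD-AIRL, averages unreliable estimates of the expert in the geometry of the regularizer, and their analysis gives an $\mathcal O(1/T)$ rate of convergence to the dual mean of the estimates. It takes the estimates as given and assumes a Lipschitz gradient, which excludes the Shannon entropy. It also fixes the regularizer. Their experiments are repeated for five separable regularizers, each with its own training run.

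This choice matters. With linear rewards, a wrong regularizer causes an error that no amount of data removes (Proposition 2), and for an imperfect demonstrator there may be no right one. We therefore ask whether **one policy can match any demonstrator under all these geometries at once**, and how many demonstrations this takes.

There are two obstacles. First, the demonstrator's regularized return cannot be estimated. When states do not repeat, a uniformly random policy looks like a randomly chosen deterministic one. Second, random transitions put noise of order $T^{-1/2}$ into empirical returns, which exceeds the error we want.

Our starting point is that the regularized reward operator used in MD-AIRL is linear in the regularizer. Applied to any estimate of the expert, it gives an observable upper bound on the demonstrator's return for all regularizers together. We run MD jointly over rewards and regularizers, and choose the estimates so that the progress of each step pays for its variance.

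**Our Contributions.**

- We construct expert estimates and low-variance return estimates that are valid for any demonstrator (Section 3).
- We prove the rate $\tilde{\mathcal O}(d/T+T^{-2/3})$ for one policy and all separable regularizers of bounded relative curvature. The same policy handles nonsmooth ones at a slower rate (Section 4).
- We give a polynomial-time implementation (Section 5).
- We prove matching lower bounds, and show that both conditions on the regularizer are needed (Section 6).

## 2 PRELIMINARIES

**Notation.** A Markov decision process (MDP) has finite sets $\mathcal S$ and $\mathcal A$ with $A=|\mathcal A|\ge2$, a start distribution $P_0$, a kernel $P$, and a discount $\gamma\in[0,1)$. These are known to the learner. We write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$, and $\nu(g)$ for the integral of $g$ under a measure $\nu$. The letters $c,C$ denote positive universal constants.

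**Regularized RL & IRL.** For a continuous convex function $\Omega$ on the simplex $\Delta_{\mathcal A}$, let

$$J_\Omega(\pi,r)=\mathbb E_\pi\sum_{i\ge0}\gamma^i\{r(s_i,a_i)-\Omega(\pi_i)\},$$

where $\pi_i$ is the action distribution given the history at step $i$. The optimal value satisfies $V(s)=\max_p\{\langle p,Q(s,\cdot)\rangle-\Omega(p)\}$ with $Q=r+\gamma PV$, and a stationary policy attains it (Geist et al., 2019).

**Definition 1** (Regularized reward operator; Jeon et al., 2020; Han et al., 2022). *For $p\in\Delta_{\mathcal A}$ of full support, $\Psi_\Omega(p)(a)=\nabla\Omega(p)_a-\langle p,\nabla\Omega(p)\rangle+\Omega(p)$.*

This is also the proper scoring rule generated by $\Omega$ (Savage, 1971). In terms of the Bregman divergence $D_\Omega$,

$$\langle p',\Psi_\Omega(p)\rangle=\Omega(p')-D_\Omega(p'\|p)\le\Omega(p').\tag{1}$$

**Definition 2** (Relative curvature). *A regularizer is separable if $\Omega(p)=\sum_af(p_a)$ for a continuous convex $f$ on $[0,1]$. Its relative curvature $\kappa(\Omega)$ is the least $\kappa\in[0,\infty]$ for which $\kappa\,x\log x-f(x)$ is convex.*

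For smooth $f$ we have $\kappa(\Omega)=\sup_x xf''(x)$. It equals $0$ without regularization, $1$ for the Shannon entropy, and $q$ for the Tsallis entropy of index $q>1$. It is finite whenever $f'$ is Lipschitz, as for the exp and cos regularizers of Han et al. Strong convexity is not required.

**Demonstrations.** The learner receives $T\ge2$ trajectories $\tau_1,\dots,\tau_T$ of length $L=\lceil\log T/(1-\gamma)\rceil$, so that $\gamma^L\le1/T$. Trajectory $\tau_t$ is generated by a policy $\pi_{E,t}$. This policy may be suboptimal and history dependent, and may depend on the earlier trajectories. We evaluate the learner's output $\hat\pi$ by

$$\mathrm{Gap}(r,\Omega)=(1-\gamma)\,\mathbb E\Big[\frac1T\sum_{t=1}^TJ_\Omega(\pi_{E,t},r)-J_\Omega(\hat\pi,r)\Big].\tag{2}$$

The expectation is over the data and the learner's randomness.

**Mirror Descent.** MD with the entropy as mirror map sends a density $q_t$ to $q_{t+1}\propto q_te^{-\eta\ell_t}$, where $\ell_t$ is the current loss. We use it twice, on actions and on pairs of rewards and regularizers.

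## 3 ITERATIVE RL-IRL OVER REWARDS AND REGULARIZERS

We first treat finite-dimensional families of objectives, whose regularizers need not be separable.

**Definition 3** (Models). *A model of dimension $k\ge1$ and scale $R$ is a convex body $\mathcal W\subset\mathbb R^k$ with an affine map $w\mapsto(r_w,\Omega_w)$. Each $\Omega_w$ is continuous, convex, and differentiable in the interior of $\Delta_{\mathcal A}$. For all $w,s,a,p'$ and all $p$ of full support,*

$$D_{\Omega_w}(p'\|p)\le R\,D_{\rm KL}(p'\|p),\qquad |r_w(s,a)-\Psi_{\Omega_w}(p)(a)|\le(1-\gamma)R.\tag{3}$$

In this section we rescale so that $R=1$. Write $J_w(\pi)=J_{\Omega_w}(\pi,r_w)$, let $V_w$ and $Q_w$ be the optimal values, and put $J^*(w)=\max_\pi J_w(\pi)$. Then $J_w(\pi)$ is affine in $w$ and $J^*$ is convex. By (1) and (3), $|J_w(\pi)|\le1$ and $|V_w|\le1$.

**Associated reward function.** Given an estimate $p$ of the expert's action distribution at $s$, define

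$$x_w(s,p,a)=\Psi_{\Omega_w}(p)(a)-\{Q_w(s,a)-V_w(s)\}.\tag{4}$$

This compares the regularized reward of $p$ with the optimal advantage under $w$. For the Shannon entropy it is a log-likelihood ratio. The next lemma shows that the property we need holds in every model.

**Lemma 1.** *We have $|x_w|\le2$. For $p$ of full support, $\mathbb E_{a\sim p}\,e^{-x_w}\le1$ and $\mathbb E_{a\sim p}\,x_w^2\le4\,\mathbb E_{a\sim p}\,x_w$.*

**Online estimation of the expert.** In round $t$ the learner holds a probability measure $\nu_t$ on $\mathcal W$, called the design. It reads $\tau_t$ one step at a time, and chooses an estimate $p_i$ after reading $s_i$ and before reading $a_i$. For each $w$, set

$$S_n=\sum_{i<n}\gamma^ix_w(s_i,p_i,a_i),\qquad \sigma=\min\{n\ge1:|S_n|>1\}\wedge L,\qquad \Phi_n=\tfrac16S_{n\wedge\sigma}^2-S_n.\tag{5}$$

Let $Z_i(p,a)$ be the value that $\nu_t(\Phi_{i+1}-\Phi_i)$ takes if $(p_i,a_i)=(p,a)$. Lemma 1 implies that $Z_i(p,a)$ has nonpositive mean when $a\sim p$. Randomizing the estimate extends this to every action.

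**Lemma 2** (Defensive estimates). *Suppose $|Z|\le4$ and $\sum_ap_aZ(p,a)\le0$ for all $p$ of full support. Let $p^1$ be uniform, $p^{j+1}_a\propto p^j_a\exp(\epsilon Z(p^j,a)/16)$, and $K=\lceil32\epsilon^{-2}\log A\rceil$. Then $\frac1K\sum_{j\le K}Z(p^j,a)\le\epsilon$ for every $a$.*

We draw $p_i$ uniformly from these $K$ iterates, using $Z=Z_i$ and $\epsilon=1/(LT)$.

**MD update rules.** Put $u_i(w)=r_w(s_i,a_i)-\Psi_{\Omega_w}(p_i)(a_i)$. The transition noise is

$$e_0(w)=V_w(s_0)-J^*(w),\qquad e_i(w)=\gamma^i\{V_w(s_i)-PV_w(s_{i-1},a_{i-1})\}\quad(i\ge1).$$

We subtract it up to the stopping time, which depends on $w$:

$$X_t(w)=\sum_{i<L}\gamma^iu_i(w)-\sum_{i<\sigma(w)}e_i(w).\tag{6}$$

The mean of $X_t$ is affine in $w$, but $X_t$ itself need not be convex or concave. We replace it by its least-squares affine fit and take an MD step:

$$v_t=\operatorname*{argmin}_{v\text{ affine}}\nu_t\big((X_t-v)^2\big),\qquad G_{t+1}=G_t+\eta\,(v_t-J^*),\qquad q_{t+1}\propto e^{G_{t+1}}.\tag{7}$$

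The fit preserves the mean at every $w$, even far from the design. It also keeps $q_t$ log-concave.

## 4 ANALYSES ON RETURNS, DIVERGENCES, AND RATES

**Theoretical Analyses.** Fix a $d$-dimensional linear space $\mathcal R\subset\mathbb R^{\mathcal S\times\mathcal A}$ of rewards. For a sufficiently large universal constant $C$, put

$$\varepsilon_T=C\log^3(AT)\Big(\frac dT+\frac1{T^{2/3}}\Big).$$

The proofs are in Appendices A and B.

**Theorem 1** (One policy for all separable regularizers). *There is a learner that takes only the MDP, the space $\mathcal R$ and the demonstrations, and outputs a stationary policy with the following property. For any demonstrators, every $r\in\mathcal R$, and every separable $\Omega$,*

$$\mathrm{Gap}(r,\Omega)\le\big(\|r\|_\infty+\kappa(\Omega)\big)\,\varepsilon_T.$$

Taking $\Omega=0$ and both signs of $r$ shows that $\hat\pi$ matches the demonstrator's features on average. Taking $r=0$ shows that $\hat\pi$ is, on average and up to the stated error, at least as random as the demonstrator in every one of these entropies.

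Theorem 1 follows by applying the next result to a model of dimension $d+\tilde{\mathcal O}(T^{1/3})$.

**Theorem 2** (Finite-dimensional models). *For any model of dimension $k$ and scale $R$, and any demonstrators, Algorithm 1 satisfies*

$$\mathrm{Gap}(r_w,\Omega_w)\le C(1-\gamma)R\,\frac{k\log T}{T}\qquad\text{for all }w\in\mathcal W.$$

**Divergences.** Theorem 1 controls the on-policy Bregman cost of MD-AIRL in a geometry that the learner is never told.

**Corollary 1** (Imperfect demonstrations). *Let $\pi_*$ be optimal at every state for some $r\in\mathcal R$ and separable $\Omega$ with $\kappa(\Omega)<\infty$. Suppose the demonstrators' expected returns are on average within $\Delta$ of optimal. Then the policy of Theorem 1 satisfies*

$$\mathbb E\,\mathbb E_{\hat\pi}\sum_{i\ge0}\gamma^iD_\Omega\big(\hat\pi(\cdot|s_i)\,\|\,\pi_*(\cdot|s_i)\big)\le\Delta+\frac{\|r\|_\infty+\kappa(\Omega)}{1-\gamma}\,\varepsilon_T.$$

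The demonstrators' error $\Delta$ enters with coefficient one.

**Corollary 2** (Nonsmooth regularizers). *Let $f$ be any Lipschitz convex function, and put $\Lambda=f'(1^-)-f'(0^+)$. The same policy satisfies $\mathrm{Gap}(r,\Omega)\le\|r\|_\infty\varepsilon_T+2\Lambda\sqrt{\varepsilon_T}$.*

## 5 UNIVERSAL MIRROR DESCENT INVERSE REINFORCEMENT LEARNING

---

**Algorithm 1** Universal Mirror Descent IRL.

1. **Input:** a model rescaled to $R=1$, and $\tau_1,\dots,\tau_T$. Set $\eta=1/1500$ and $G_1=0$.
2. **For** $t=1,\dots,T$:
   - Let $q_t\propto e^{G_t}$ on $\mathcal W$, and take the design $\nu_t=q_t$.
   - Read $\tau_t$, drawing the estimates $p_0,\dots,p_{L-1}$ by Lemma 2.
   - Form $X_t$ by (6), and $v_t$ and $G_{t+1}$ by (7).
3. **Output:** a stationary $\hat\pi$ that maximizes $\min_{w\in\mathcal W}\{J_w(\pi)-\frac1T\sum_tv_t(w)\}$ to within $1/T$.

---

The last step is the usual IRL game with two changes. The adversary also chooses the regularizer, and the fitted functions $v_t$ replace the empirical returns. For an efficient version, we let $\nu_t$ be a finite sample from $q_t$ (Appendix C).

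**Proposition 1** (Efficiency). *Suppose a solver returns $V_w$ and an optimal policy for any given $w$. Then the guarantee of Theorem 1 is attained in time polynomial in $|\mathcal S|$, $A$, $T$ and $1/(1-\gamma)$, counting solver calls and real arithmetic operations as single steps. It is still attained if $P_0$ and $P$ are unknown but can be sampled polynomially often.*

## 6 LOWER BOUNDS

**Theorem 3.** *For every learner and all $T\ge2$ and $d\ge1$, there are instances of each of the following kinds. In each, $\|r\|_\infty\le1$ and the demonstrator is a single optimal policy for $(r,\Omega)$.*

*(a) For any $\gamma$: $A=2$, $\Omega=0$, and $\mathrm{Gap}\ge c\min\{1,d/T\}$.*

*(b) $\gamma=0$, $A=2$, $\Omega$ is separable with $\kappa(\Omega)\le3/2$, and $\mathrm{Gap}\ge c\,T^{-2/3}$, even if the learner is told $r$.*

*(c) For any $A\ge3$: $\gamma=0$, $\Omega$ satisfies $D_\Omega\le\frac32D_{\rm KL}$ but need not be separable, and $\mathrm{Gap}\ge c_AT^{-2/(A+1)}$, even if the learner is told $r$. Here $c_A>0$ depends only on $A$.*

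*(d) $\gamma=0$, $A=2$, $\Omega$ is separable with $\Lambda=2$, and $\mathrm{Gap}\ge c\min\{1,\sqrt{d/T}\}$, even if the learner is told $\Omega$.*

By (a) and (b), Theorem 1 is minimax optimal over MDPs up to logarithmic factors. By (c), without separability the exponent deteriorates as the number of actions grows. By (d), without a curvature bound no rate faster than $T^{-1/2}$ is possible.

**Proposition 2** (A fixed regularizer fails). *For every strictly convex $\Omega'$ on two actions, there is an instance with $\gamma=0$, $d=1$, $\|r\|_\infty\le1$, $\kappa(\Omega)\le3/2$ and an optimal demonstrator, such that every policy that is $\Omega'$-optimal for a reward in $\mathcal R$ has $\mathrm{Gap}(r,\Omega)\ge c$.*

## 7 RELATED WORKS

**Rates for imitation and IRL.** Abbeel & Ng (2004) and Syed & Schapire (2007) obtain the rate $T^{-1/2}$ without regularization. Fast rates are known for tabular experts, with linear dependence on the number of states (Rajaraman et al., 2020), and for linear experts under a margin condition (Swamy et al., 2022). Joshi et al. (2025) obtain them for optimal demonstrators in contextual bandits. Schlaginhaufen & Kamgarpour (2026) prove a high-probability $\mathcal O(1/T)$ bound on the excess KL risk of Shannon-regularized IRL, after a burn-in that depends on the smallest eigenvalue of a Hessian. Zhou et al. (2026) give fast rates for adversarial imitation with KL-regularized policies. Each of these works uses at most one policy regularizer, fixed in advance.

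**Many objectives at once.** Omniprediction asks for one predictor that serves many losses (Gopalan et al., 2022). The closest statement to ours is due to Hu & Vadhan (2025). They construct one predictor that is indistinguishable from a target and has at least its entropy, approximately, for a whole family of entropies. Their argument also rests on (1). Hu et al. (2024) treat binary single-index models with bi-Lipschitz links at a dimension-free rate $T^{-1/2}$. Hu et al. (2026) treat many classes, with an exponent that depends on their number. Chernov & Vovk (2009) and Liu et al. (2026) give simultaneous regret bounds for mixable losses. In these works the inputs are supplied to the predictor. An imitating policy is instead evaluated on the states that it generates itself.

**Mirror descent and forecasting.** Several of our tools are borrowed. Lemma 2 is a form of defensive forecasting (Vovk et al., 2005; Foster & Hart, 2021), computed by a no-regret method as for expected variational inequalities (Zhang et al., 2025). Lemma 1 is a central condition in the sense of van Erven et al. (2015). Exponential weights with regression estimates come from linear bandits (Dani et al., 2007; Bubeck & Eldan, 2015), and the volume argument in Lemma 4 comes from universal portfolios (Blum & Kalai, 1999). The control variate in (6) is potential shaping (Ng et al., 1999); see also the return decomposition of Schlaginhaufen & Kamgarpour (2026). The new step is Lemma 3, which uses the expert estimates to bound the variance of the stopped return by the progress of MD.

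## 8 DISCUSSION AND CONCLUSIONS

Regularized imitation does not require choosing among separable regularizers. One policy serves all those of bounded relative curvature, for any demonstrator. The worst-case price is an additive term of order $T^{-2/3}$, up to logarithms.

The result has limits. The guarantee holds in expectation for each pair $(r,\Omega)$. For an optimal demonstrator, Markov's inequality turns it into a probability bound. For a suboptimal one, fluctuations of order $T^{-1/2}$ are unavoidable, as in estimating the bias of a coin. The term $d/T$ is tight for every discount, but we prove tightness of $T^{-2/3}$ only at $\gamma=0$, and it may improve as $\gamma\to1$. Corollary 2 is shown to be nearly tight only when $d\ge T^{1/3}$. Finally, rewards are linear, action sets are finite, and the algorithm has large constants and has not been tested experimentally.

# A PROOFS

Sections A.1–A.3 use the normalization $R=1$.

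## A.1 PROOF OF LEMMA 1

Write $x_w=V_w-\gamma PV_w-(r_w-\Psi_{\Omega_w}(p))$. This gives $|x_w|\le1+\gamma+(1-\gamma)=2$. For any $p'$, identity (1), the Bellman equation and (3) give

$$\langle p',x_w\rangle=\{V_w(s)-\langle p',Q_w(s,\cdot)\rangle+\Omega_w(p')\}-D_{\Omega_w}(p'\|p)\ge-D_{\rm KL}(p'\|p).$$

Take $p'\propto pe^{-x_w}$. Then $\log\mathbb E_pe^{-x_w}=-\langle p',x_w\rangle-D_{\rm KL}(p'\|p)\le0$.

The function $(e^{-z}-1+z)/z^2$ is decreasing and exceeds $1/4$ at $z=2$. Hence $e^{-z}\ge1-z+z^2/4$ for $z\le2$. Taking expectations proves the last claim. $\square$

## A.2 PROOF OF LEMMA 2

Put $\lambda=\epsilon/16$. By Hoeffding's lemma, each normalizer $\sum_ap^j_ae^{\lambda Z(p^j,a)}$ is at most $e^{8\lambda^2}$. Therefore

$$1\ge p_a^{K+1}\ge A^{-1}\exp\Big(\lambda\sum_{j\le K}Z(p^j,a)-8\lambda^2K\Big).$$

The average of $Z(p^j,a)$ is thus at most $\log A/(\lambda K)+8\lambda\le\epsilon$. $\square$

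## A.3 PROOF OF THEOREM 2

For later use, we allow any design $\nu_t$ that is chosen before $\tau_t$ is read and satisfies two conditions.

- **(D1)** $q_t(v^2)\le2\nu_t(v^2)$ for every affine $v$.
- **(D2)** $|q_t(g)-\nu_t(g)|\le1/T$ and $|q_t(g^2)-\nu_t(g^2)|\le1/T$ whenever $g=J^*-\alpha$ with $\alpha$ affine and $|\alpha|\le1$ on $\mathcal W$.

Both hold for $\nu_t=q_t$. By (D1), the fit $v_t$ is unique. Let $\mathbb E_t$ denote expectation given the earlier rounds and $\nu_t$. Put

$$\alpha_t=\mathbb E_tX_t,\qquad Y_t=J^*-X_t,\qquad g_t=\mathbb E_tY_t=J^*-\alpha_t.$$

**Lemma 3.** *The following hold in every round.*

*(i) $\alpha_t$ is affine, $|\alpha_t|\le1$, and $\alpha_t(w)\ge J_w(\pi_{E,t})-1/T$.*

*(ii) $|Y_t|\le5$.*

*(iii) $\mathbb E_t\,\nu_t(Y_t^2)\le54\,\nu_t(g_t)+115/T$.*

*Proof.* (i) The event $\{i<\sigma(w)\}$ is determined before $s_i$ is drawn, and $e_i(w)$ has conditional mean zero. So $\alpha_t=\mathbb E_t\sum_{i<L}\gamma^iu_i$, which is affine and bounded by $1$.

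Given the past and $s_i$, the action $a_i$ is independent of $p_i$. If $\pi_i$ is its distribution, then (1) shows that $\Psi_{\Omega_w}(p_i)(a_i)$ has conditional mean at most $\Omega_w(\pi_i)$. Thus $\alpha_t(w)$ is at least the demonstrator's return over the first $L$ steps. The remaining steps contribute at most $\gamma^L\le1/T$.

(ii) For $1\le n\le L$, telescoping (4) gives

$$S_n=J^*+\sum_{i<n}e_i-\sum_{i<n}\gamma^iu_i-\gamma^nPV_w(s_{n-1},a_{n-1}).\tag{8}$$

Taking $n=\sigma$ and using (6),

$$Y_t=S_\sigma+\gamma^\sigma PV_w(s_{\sigma-1},a_{\sigma-1})-\sum_{\sigma\le i<L}\gamma^iu_i.$$

Since $|S_{\sigma-1}|\le1$ and $|x_w|\le2$, we have $|S_\sigma|\le3$. Each of the other two terms is at most $1$ in absolute value. This proves (ii).

(iii) If $\sigma<L$, then $|S_\sigma|>1$, so $|Y_t|\le|S_\sigma|+2\le3|S_\sigma|$. If $\sigma=L$, then $|Y_t|\le|S_\sigma|+1/T$. In both cases,

$$Y_t^2\le9S_\sigma^2+7/T.\tag{9}$$

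We next check the hypotheses of Lemma 2. With $x=x_w(s_i,p,a)$,

$$\Phi_{i+1}-\Phi_i=\tfrac16\,\mathbb 1\{i<\sigma\}\,(2S_i\gamma^ix+\gamma^{2i}x^2)-\gamma^ix.$$

On $\{i<\sigma\}$ we have $|S_i|\le1$, so this increment is at most $4$ in absolute value. By Lemma 1, $\mathbb E_px\ge0$, and the mean of the increment under $a\sim p$ is at most $\gamma^i(\frac{2+4}6-1)\mathbb E_px=0$. Integrating over $\nu_t$ shows that Lemma 2 applies to $Z_i$.

By conditional independence of $p_i$ and $a_i$, we get $\mathbb E_tZ_i(p_i,a_i)\le1/(LT)$. Summing over $i$ gives $\mathbb E_t\nu_t(\Phi_L)\le1/T$. By (8), $\mathbb E_tS_L\le g_t+1/T$. Hence

$$\mathbb E_t\,\nu_t(S_\sigma^2)\le6\,\nu_t(g_t)+12/T.$$

Combining this with (9) proves (iii). $\square$

We use the following fact. A real log-concave variable $U$ with mean $0$ and variance $1$ satisfies $\Pr(|U|>z)\le e^{1-z}$ (Lovász & Vempala, 2007). Therefore $\mathbb E|U|^j\le e\,j!$, and $\mathbb Ee^{\lambda U}\le1+6\lambda^2$ for $|\lambda|\le1/2$. Affine images of log-concave laws are log-concave. So for a log-concave density $q$ and an affine function $N$,

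$$\log q(e^N)\le q(N)+6\,q(N^2)\qquad\text{whenever }q(N^2)\le1/4.\tag{10}$$

**Lemma 4.** *For every $t\le T+1$, $\ \mathbb E\max_{\mathcal W}G_t\le3k\log T$.*

*Proof.* Each $G_t$ is concave. It is also bounded by a deterministic constant, which justifies the expectations below. Indeed, if $G_t$ is so bounded, then $q_t$ is bounded below. Also $q_t(v_t^2)\le2\nu_t(X_t^2)\le72$. All norms on affine functions are equivalent, so $v_t$ and $G_{t+1}$ are bounded.

*One step.* Fix a round and drop its index from $q,\nu,g,Y$. Let $\Pi$ be the orthogonal projection onto affine functions in $L^2(\nu)$. Since $\Pi\alpha_t=\alpha_t$,

$$J^*-v_t=g+N,\qquad N=\Pi(Y-g),\qquad \mathbb E_tN=0.$$

We have $|g|\le2$. By (D1) and Lemma 3(ii),

$$q(N^2)\le2\nu(N^2)\le2\nu\big((Y-g)^2\big)\le98.$$

Apply Cauchy–Schwarz, the bound $e^z\le1+z+z^2$ for $|z|\le1$, and (10):

$$\begin{aligned}\log q\big(e^{-\eta(g+N)}\big)&\le\tfrac12\log q(e^{-2\eta g})+\tfrac12\log q(e^{-2\eta N})\\&\le-\eta\,q(g)+2\eta^2q(g^2)-\eta\,q(N)+12\eta^2q(N^2).\end{aligned}$$

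Put $y=\mathbb E_t\nu(Y^2)$. Since $g=\mathbb E_tY$, we have $\nu(g^2)\le y$ and $\mathbb E_tq(N^2)\le2y$. Lemma 3(iii) and (D2) give $q(g)\ge y/54-4/T$ and $q(g^2)\le y+1/T$. As $26\eta\le1/54$,

$$\mathbb E_t\log q\big(e^{-\eta(g+N)}\big)\le\Big(26\eta^2-\frac\eta{54}\Big)y+\frac{5\eta}T\le\frac{5\eta}T.$$

The quantity $q(e^{-\eta(g+N)})$ equals $q_1(e^{G_{t+1}})/q_1(e^{G_t})$, where $q_1$ is uniform on $\mathcal W$. Summing over rounds gives $\mathbb E\log q_1(e^{G_t})\le5\eta$ for all $t\le T+1$.

*From the integral to the maximum.* Let $w^\circ$ maximize $G_t$. Restrict the integral to $(1-\frac1T)w^\circ+\frac1T\mathcal W$, which has relative volume $T^{-k}$. Concavity and Jensen's inequality give

$$\log q_1(e^{G_t})\ge-k\log T+\Big(1-\frac1T\Big)\max G_t+\frac1Tq_1(G_t).$$

For each $w$, $\mathbb EG_t(w)=-\eta\sum_{t'<t}\mathbb Eg_{t'}(w)\ge-2\eta T$. Thus $(1-\frac1T)\,\mathbb E\max G_t\le k\log T+7\eta$. The claim follows since $T\ge2$. $\square$

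*Proof of Theorem 2.* Put $\bar v=\frac1T\sum_tv_t$. Discounted occupancy measures $\rho$ form a polytope, and each is realized by a stationary policy. With $\rho(s)=\sum_a\rho(s,a)$, the return of that policy is

$$\langle\rho,r_w\rangle-\sum_s\rho(s)\,\Omega_w\big(\rho(s,\cdot)/\rho(s)\big),$$

where terms with $\rho(s)=0$ vanish. This is continuous and concave in $\rho$, and affine in $w$. By the minimax theorem,

$$\max_\pi\min_w\{J_w(\pi)-\bar v(w)\}=\min_w\{J^*(w)-\bar v(w)\}=-\frac{\max G_{T+1}}{\eta T}.$$

Hence, for every $w$,

$$J_w(\hat\pi)\ge\bar v(w)-\frac{\max G_{T+1}}{\eta T}-\frac1T.$$

Now $\mathbb E_tv_t=\Pi\alpha_t=\alpha_t$. Lemma 3(i) and Lemma 4 give

$$\mathbb EJ_w(\hat\pi)\ge\frac1T\sum_t\mathbb EJ_w(\pi_{E,t})-\frac{4500\,k\log T+2}{T}.$$

Restoring the scale $R$ completes the proof. $\square$

## A.4 PROOFS OF THEOREM 1 AND ITS COROLLARIES

*Proof of Theorem 1.* Apply Lemma 5 of Appendix B with $h=T^{-1/3}$. Run Algorithm 1 on

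$$\mathcal W=\{r\in\mathcal R:\|r\|_\infty\le1\}\times[0,2h]^{n+1},\qquad (r,\beta)\mapsto(r,\Omega_\beta).$$

By Lemma 5(i), this is a model of scale $C\log(AT)/(1-\gamma)$. Its dimension is $d+n+1\le d+CT^{1/3}\log(AT)$.

The claimed inequality is positively homogeneous in $(r,\Omega)$, so we may assume $\|r\|_\infty+\kappa(\Omega)=1$. Adding a constant to $\Omega$ does not change the gap. By Lemma 5(ii), some $\beta$ satisfies

$$\mathrm{Gap}(r,\Omega)\le\mathrm{Gap}(r,\Omega_\beta)+9h^2.$$

Theorem 2 bounds the right side by $C\log(AT)(d+n+1)\log T/T+9T^{-2/3}$, which is at most $\varepsilon_T$. $\square$

*Proof of Corollary 1.* Telescoping the optimal value gives

$$J_\Omega(\pi_*,r)-J_\Omega(\pi,r)=\mathbb E_\pi\sum_i\gamma^i\{V(s_i)-\langle\pi_i,Q(s_i,\cdot)\rangle+\Omega(\pi_i)\}.$$

With $p_*=\pi_*(\cdot|s_i)$, the term in braces equals $D_\Omega(\pi_i\|p_*)+\langle Q(s_i,\cdot)-\nabla\Omega(p_*),p_*-\pi_i\rangle$. The gradient is finite, because $p_*$ has full support when $f'(0^+)=-\infty$. The inner product is nonnegative by first-order optimality. Apply Theorem 1. $\square$

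*Proof of Corollary 2.* Use the representation (11) and the variable $\zeta$ of Appendix B. The measure $\mu$ has mass $\Lambda$. Define

$$f_h(x)=-\int\mathbb E\min\{x,\zeta u\}\,\mu(du).$$

Then $0\le xf_h''\le\Lambda/h$. Jensen's inequality and $\zeta\ge e^{-h}$ give $0\le f_h(x)-f(x)\le\Lambda hx$. So Theorem 1 yields $\mathrm{Gap}(r,\Omega)\le(\|r\|_\infty+\Lambda/h)\varepsilon_T+\Lambda h$. Take $h=\sqrt{\varepsilon_T}$. $\square$

## A.5 PROOFS OF THEOREM 3 AND PROPOSITION 2

**(a)** This is the missing-mass argument, as in Rajaraman et al. (2020). Give each of $d$ start states probability $b=\min\{1/d,1/(2T)\}$, and put the remaining mass on an absorbing state with reward zero. At state $j$, action $a\in\{\pm1\}$ earns $a\theta_j$ and leads to an absorbing state that earns $a\theta_j$ at every step. These rewards form a $d$-dimensional space.

Draw $\theta$ uniformly from $\{\pm1\}^d$. The expert plays $\theta_j$ at $j$ and a fixed action elsewhere. State $j$ is absent from the data with probability at least $1/2$. In that case the learner's normalized return from $j$ has mean $0$, against the expert's $1$. The average gap is therefore at least $db/2$.

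**(b) and (c)** Constants here may depend on $A$. Use coordinates $(p_1,\dots,p_{A-1})$, and let $\Omega_0(p)=\sum_ap_a\log p_a$, so that $\nabla^2\Omega_0\succeq I$. Fix a closed cube $\mathcal Q$ in the interior of the simplex on which $p_a<p_A\le e\,p_a$ for all $a<A$. Fix a smooth $\chi$ supported in the unit ball, with $\|\nabla^2\chi\|\le1/2$ and $0<|z|<1/2$, where $z=\nabla\chi(0)$.

For small $\delta$, choose $M\ge c\,\delta^{-(A-1)}$ disjoint balls of radius $\delta$ in $\mathcal Q$, with centers $x_j$. For $\omega\in\{\pm1\}^M$, let

$$\Omega_\omega(p)=\Omega_0(p)+\delta^2\sum_j\omega_j\,\chi\big((p-x_j)/\delta\big).$$

Then $\frac12\nabla^2\Omega_0\preceq\nabla^2\Omega_\omega\preceq\frac32\nabla^2\Omega_0$.

When $A=2$, use instead the separable regularizer with $f(x)=x\log x+\delta^2\sum_j\omega_j\chi((x-x_j)/\delta)$. It has $\frac12\le xf''\le\frac32$, satisfies the same Hessian bounds, and agrees with the displayed function for $p_1\le1/2$.

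The start state is uniform on $\{1,\dots,M\}$, with $r(j,a)=\log(x_{j,a}/x_{j,A})\in[-1,0]$. The process then enters an absorbing state with reward zero, where the optimal policy is uniform for every $\omega$.

At state $j$, the expert's distribution $p$ solves $\nabla\Omega_\omega(p)=\nabla\Omega_0(x_j)$. Equivalently,

$$\nabla\Omega_\omega(p)-\nabla\Omega_\omega(x_j)=-\omega_j\delta z.$$

Strong convexity gives $|p-x_j|\le2\delta|z|<\delta$. So $p$ lies in ball $j$ and depends only on $\omega_j$; call it $p_j^{\omega_j}$. The Hessian is bounded on $\mathcal Q$, so $|p-x_j|\ge c\delta$. Also $-\omega_j\delta\langle z,p-x_j\rangle\ge\frac12|p-x_j|^2$. Consequently,

$$\langle z,p_j^--p_j^+\rangle\ge c\delta,\qquad D_{\rm KL}(p_j^+\|p_j^-)\le C\delta^2.$$

Flipping $\omega_j$ changes the law of the data by KL divergence at most $CT\delta^2/M\le C'T\delta^{A+1}$. Choose $\delta=c'T^{-1/(A+1)}$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. If $\hat p_j$ is the learner's action distribution at $j$, then

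$$\mathbb E_+|\hat p_j-p_j^+|^2+\mathbb E_-|\hat p_j-p_j^-|^2\ge\tfrac14|p_j^+-p_j^-|^2\ge c\delta^2.$$

By strong convexity, the gap is at least $\frac1{4M}\sum_j\mathbb E|\hat p_j-p_j^{\omega_j}|^2$. Averaging over $\omega$, as in Assouad's lemma, gives a gap of at least $c\delta^2$.

**(d)** Let $y_1=1/4$ and $y_2=1/4+\delta$ with $\delta\le1/8$, and take $f(x)=(y_1-x)_++(y_2-x)_+$. As a function of $p_1$, the regularizer has slope $-2$ below $y_1$, slope $-1$ between $y_1$ and $y_2$, and nonnegative slope above $y_2$.

Use $d$ equally likely start states, followed by an absorbing state where the expert is uniform. Let $r(j,1)=-r(j,2)$ be either $-3/4$ or $-1/4$. The optimal value of $p_1$ is then $y_1$ or $y_2$, respectively, and a policy loses at least half its distance from that value. Flipping one reward changes the law of the data by KL divergence at most $CT\delta^2/d$. The same averaging argument with $\delta=c\min\{1,\sqrt{d/T}\}$ gives a gap of at least $c'\delta$. $\square$

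*Proof of Proposition 2.* Use the construction for (b) with only two balls, a small constant $\delta$, and $\mathcal R=\{\theta r:\theta\in\mathbb R\}$. Both start states have $r(j,1)<r(j,2)$. So the $\Omega'$-optimal probability of action $1$ is nonincreasing in $\theta$ at both, and these policies are totally ordered.

The experts for $\omega=(+,-)$ and $\omega=(-,+)$ differ by at least $c\delta$ in opposite directions at the two states. A totally ordered family cannot come within $c\delta/3$ of both. For one of the two experts, strong convexity therefore gives every policy in the family a gap of at least $c'\delta^2$. $\square$

# B FINITE-DIMENSIONAL APPROXIMATION OF SEPARABLE REGULARIZERS

We need an approximation that preserves convexity and relative curvature, and whose error does not grow when summed over actions. A geometric grid achieves this.

Let $\mu$ be the second derivative of $f$, viewed as a measure on $(0,1)$. If $\kappa(\Omega)\le1$, then $\mu(du)\le du/u$. In that case, or if $\mu$ is finite, we may subtract an affine function and write

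$$f(x)=-\int\min\{x,u\}\,\mu(du).\tag{11}$$

Indeed, both sides are continuous and have the same second derivative. The subtraction changes $\Omega$ only by a constant.

For $h>0$, let $\zeta$ have density $1/(hz)$ on $[z_0,z_0e^h]$, where $z_0=h/(e^h-1)$. Then $\mathbb E\zeta=1$ and $e^{-h}\le\zeta\le e^h$. For $h\le1$, put $n=\lceil h^{-1}\log(A/h^2)\rceil$ and $b_j=e^{-jh}$. For $\beta\in[0,2h]^{n+1}$, define

$$f_\beta(x)=-\sum_{j=0}^n\beta_j\,\mathbb E\min\{x,\zeta b_j\},\qquad\Omega_\beta(p)=\sum_af_\beta(p_a).$$

**Lemma 5.** *(i) Each $\Omega_\beta$ is convex and continuously differentiable, with $D_{\Omega_\beta}\le2D_{\rm KL}$ and $|\Psi_{\Omega_\beta}|\le4\log(A/h^2)+8$.*

*(ii) If $\kappa(\Omega)\le1$ and $f$ has the form (11), then some $\beta$ satisfies $0\le\Omega_\beta-\Omega\le9h^2$ on $\Delta_{\mathcal A}$.*

*Proof.* (i) The function $-\mathbb E\min\{x,\zeta b_j\}$ has derivative $-\Pr(\zeta b_j>x)$. Its second derivative is $1/(hx)$ on $[z_0b_j,z_0e^hb_j]$ and zero elsewhere. These intervals have disjoint interiors, so $0\le xf_\beta''\le2$ almost everywhere. This gives convexity and the bound on the divergence.

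Let $B=\sum_j\beta_j\le2\log(A/h^2)+4$. Both $f_\beta'$ and $\Omega_\beta$ take values in $[-B,0]$. Hence $|\Psi_{\Omega_\beta}|\le2B$.

(ii) Round each $u\in[b_n,1)$ randomly to an adjacent grid point $\hat u$, with $\mathbb E\hat u=u$ and independently of $\zeta$. Set $\beta_j=\int_{b_n}^1\Pr(\hat u=b_j)\,\mu(du)$. Each grid interval has $\mu$-mass at most $h$, so $\beta_j\le2h$. Then

$$f_\beta(x)-f(x)=\int_{b_n}^1\big[\min\{x,u\}-\mathbb E\min\{x,\zeta\hat u\}\big]\mu(du)+\int_0^{b_n}\min\{x,u\}\,\mu(du).$$

The variable $\zeta\hat u$ has mean $u$ and lies in $[e^{-2h}u,e^{2h}u]$. So the bracket lies in $[0,2hx]$. It vanishes unless $|\log(u/x)|<2h$, since otherwise $\min\{x,\cdot\}$ is affine on that interval. The exceptional set has $\mu$-mass at most $4h$.

The last integral lies between $0$ and $b_n\le h^2/A$. Hence $0\le f_\beta(x)-f(x)\le8h^2x+h^2/A$. Summing over actions proves the claim. $\square$

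# C IMPLEMENTATION DETAILS

This appendix proves Proposition 1. "Polynomial" refers to $|\mathcal S|$, $A$, $T$ and $1/(1-\gamma)$. We use the model of Section A.4, rescaled to $R=1$. It suffices to lose an additional $\mathcal O(1/T)$ in Theorem 2.

**Geometry.** Choose an orthonormal basis of $\mathcal R$, and rescale each interval $[0,2h]$ to $[-1,1]$. Then $\mathcal W$ is an explicit symmetric polytope. It contains the unit ball and lies in the ball of radius $\sqrt{|\mathcal S|A+n+1}$.

**Finite designs.** Let $\nu_t$ be the empirical measure of $K$ independent draws from $q_t$.

For (D1), take a $q_t$-orthonormal basis of the affine functions that includes the constant $1$. By the moment bound preceding (10), its elements have fourth moments at most $24e$. The empirical Gram matrix $\hat\Sigma$ therefore satisfies $\mathbb E\|\hat\Sigma-I\|_F^2\le24e(k+1)^2/K$. Condition (D1) holds when $\|\hat\Sigma-I\|_F\le1/2$.

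For (D2), the affine functions bounded by $1$ have a uniform $\epsilon$-net of size $(3/\epsilon)^{k+1}$. Apply Hoeffding's inequality on this net with $\epsilon=1/(16T)$.

So a polynomial $K$ makes both conditions hold with probability at least $1-T^{-2}$. Define an *ideal run* that uses these designs, and uses $q_t$ itself whenever a condition fails. Section A.3 applies to this run. With a finite design, computing $Z_i$, $X_t$ and $v_t$ takes $K$ solver calls and polynomially many operations.

**Sampling.** We use the following result (Lovász & Vempala, 2006; 2007). Let $G$ be concave, with oscillation at most $M$, on a convex body in $\mathbb R^k$ that lies between known concentric balls of radii $1$ and $\varrho$. Given membership and evaluation oracles, one can sample within total variation $\delta$ of the density proportional to $e^G$, in time polynomial in $k$, $\varrho$, $M$ and $1/\delta$.

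To bound the oscillation in the ideal run, let $U_t=\sum_{t'<t}v_{t'}$. Lemma 4 gives $\mathbb E\max U_t\le3k\log T/\eta+T$, and Lemma 3(i) gives $\mathbb EU_t(0)\ge-T$. By symmetry of $\mathcal W$, the oscillation of $U_t$ is $2(\max U_t-U_t(0))$. By Markov's inequality, with probability at least $1-1/T$, all $U_t$ and $G_t$ have oscillation below a known polynomial.

The actual run uses the approximate sampler with this bound and $\delta=1/(KT^2)$. If it exceeds its time budget or meets a singular fit, it returns an arbitrary policy. It can be coupled to agree with the ideal run with probability at least $1-3/T$. Since $|J_w|\le1$, the additional loss is $\mathcal O(1/T)$.

**The final game.** Run projected online gradient descent on $w$ against best responses $\pi^j$ supplied by the solver. Each projection is a convex quadratic program. The losses $w\mapsto J_w(\pi^j)-\bar v(w)$ are affine with polynomial oscillation, so their gradients are polynomially bounded. After polynomially many steps the average regret is at most $1/T$. This gives

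$$\min_w\operatorname*{avg}_j\{J_w(\pi^j)-\bar v(w)\}\ge\min_w\{J^*(w)-\bar v(w)\}-1/T.$$

Output the stationary policy whose occupancy measure is the average of those of the $\pi^j$. By concavity, it meets the requirement of Algorithm 1.

**Unknown dynamics.** With probability at least $1-1/T$, polynomially many samples estimate $P_0$ and every $P(\cdot|s,a)$ within total variation $1/(LT^2)$. Run the algorithm in the estimated MDP. The demonstrations can be coupled with those of the same demonstrators in that MDP, except with probability $1/T$. Truncating at $L$ steps shows that every return $J_w(\pi)$ differs between the two MDPs by $\mathcal O(1/T)$. The additional loss is again $\mathcal O(1/T)$. $\square$
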